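\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,a4wide}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\risk}{\mathfrak{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}

\title{Minimax bounds for Brown--Resnick tail dependence\\ beyond the sample maximum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The scale of a Brown--Resnick tail dependence model with known variogram exponent $\beta$ is estimated from $m$ independent regions, each a grid or transect of side $D$ observed $n$ times. The margins are unknown. The copulas may differ between regions and satisfy only a second-order bound with exponent $\alpha$. For $m>n^{2\alpha}$, the threshold that balances bias and variance lies beyond the sample maxima. If $m\ge n^{2\alpha}$ is at most polynomial in $n$ and $D^\beta\le\lambda:=1+\log(m/n^{2\alpha})$, the minimax risk is bounded above and below by multiples of $n^{-\alpha}\exp(-c\,D^{\beta/3}\lambda^{2/3})$, with different constants $c$. The upper bound is attained by a rank-based M-estimator that uses one pair of locations per region. When $m=\lfloor n^\gamma\rfloor$ with $\gamma>2\alpha$, two nearly tail independent locations per region therefore yield a polynomially smaller risk than two neighbouring ones.
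\end{abstract}

\noindent\textbf{Keywords:} Brown--Resnick process; extrapolation; incidental parameters; minimax rate; ranks; stable tail dependence function

\section{Introduction}

Records of environmental extremes tend to be short, but they are kept at many locations. A parametric model for tail dependence makes it possible to pool these locations. Every new location, however, comes with its own unknown marginal distribution. The usual remedy is to work with ranks, and the highest threshold that can be expressed as a rank is the sample maximum.

For a fixed number of locations, the theory is well developed. Optimal rates for the stable tail dependence function are found in \citet{dh}, and M-estimators for parametric models are studied in \citet{eks}. The pairwise estimator of \citet{ekks} is designed for spatial data, and \citet{lev} cover asymptotic independence as well. In \citet{fhm}, several thresholds are combined to remove the bias, under an asymptotic expansion for it. For a growing number of locations, \citet{bcev} derive uniform linearizations and normal approximations. In all these papers, the accuracy comes from a growing number $k$ of exceedances per location.

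\citet[Section~4.2]{ekks} draw two lessons from their simulations: locations and time points can to some extent be traded for one another, and distant pairs contribute little, being almost tail independent. Our aim is to find the limit of the first lesson and to test the second one at that limit. As in their Section~5.2, we group the locations into regions. We take $m$ independent regions with a common Brown--Resnick tail, each observed $n$ times, and we impose their second-order condition (C3), with exponent $\alpha$.

If the margins were known, counting joint exceedances at tail probability $t$ would give a bias of order $t^\alpha$ and a variance of order $(nmt)^{-1}$. The two are balanced at
\[
 k=nt=(m/n^{2\alpha})^{-1/(1+2\alpha)}.
\]
For $m>n^{2\alpha}$, this is less than one exceedance per location. The bias bound $(k/n)^\alpha$ for a rank threshold stops at $n^{-\alpha}$, and the question is how much further any estimator can go.

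Let $\beta$ be the known variogram exponent, let each region be a grid or transect of side $D$, and put $\lambda=1+\log(m/n^{2\alpha})$. For $n^{2\alpha}\le m\le n^\gamma$, with $\gamma$ fixed, and for $D^\beta\le\lambda$, we show that the minimax risk $\risk$ for the scale of the variogram satisfies
\begin{equation}\label{eq:main}
 c\,n^{-\alpha}\exp\bigl(-C D^{\beta/3}\lambda^{2/3}\bigr)\le\risk\le
 C\,n^{-\alpha}\exp\bigl(-c D^{\beta/3}\lambda^{2/3}\bigr).
\end{equation}
For regions of bounded size, the gain over $n^{-\alpha}$ thus exceeds every power of $\lambda$ but is smaller than every power of $m/n^{2\alpha}$. It becomes a power of $m/n^{2\alpha}$ when $D^\beta$ is of order $\lambda$. The upper bound uses a single pair of locations at a distance of order $D$, whereas the lower bound applies to all functions of all the data. At the precision of \eqref{eq:main}, then, a pairwise method loses nothing, and it is the distant pairs that determine the rate.

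Both bounds come from one mechanism. An observation that exceeds a threshold at one location supplies a new threshold at another location, which differs from the first by a roughly log-normal factor. After several such transfers, the bias has been convolved with a Gaussian density in the logarithm of the threshold. It can then be extrapolated past the sample maximum, although no expansion of the bias has been assumed. For the lower bound, we expand an arbitrary rank statistic along such chains of observations and show that it cannot see much further.

Several general ideas are borrowed. The margins are incidental parameters in the sense of \citet{ns}. The closest analogue we know of is the recovery of a binomial mixing distribution from many short samples. There, polynomial approximation improves on the resolution of a single sample by a factor of at most order $\sqrt{\log m}$ \citep{tkv,vkvk}. Concordance was related to extremal dependence by \citet{drs}. Our lower bound uses the convex hull method of \citet{lecam}, and the reduction to ranks adapts the Ramsey argument of \citet{msm}. To our knowledge, the chain estimator, the expansion of rank statistics and the rate \eqref{eq:main} are new.

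The results have some limitations. The constants in the two exponents are not matched, and the estimator is meant to establish a rate rather than for use on moderate samples. The copulas may vary between regions as long as they share the tail model; with a common copula, we prove the lower bound only for $m\le n^{4\alpha}$. Dependent regions are not treated.

Section~\ref{sec:back} describes the model. Section~\ref{sec:est} introduces the estimator and bounds its risk, and Section~\ref{sec:eff} gives the lower bound and compares near and distant pairs. All proofs are collected in Appendix~\ref{sec:proofs}.

\section{Background}\label{sec:back}

\subsection{The Brown--Resnick model}

Let $D\ge1$ be an integer and let $S\subset\{0,\ldots,D\}^2$ be a set of $q\ge2$ locations containing the origin. Fix $\beta\in(0,2]$ and $\Theta=[\theta_-,\theta_+]$, where $0<\theta_-<\theta_+<\infty$. Let $\epsilon$ be a centred Gaussian vector indexed by $S$, with $\epsilon(0)=0$ and $\operatorname{var}\{\epsilon(s)-\epsilon(s')\}=\|s-s'\|^\beta$. The exponent measure $\Lambda_\theta$ is the image of the product of Lebesgue measure on $(0,\infty)$ and the law of $\epsilon$ under
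\begin{equation}\label{eq:Lambda}
 (R,\epsilon)\mapsto\bigl(R\exp\{\sqrt\theta\,\epsilon(s)+\theta\|s\|^\beta/2\}\bigr)_{s\in S}.
\end{equation}
It has Lebesgue margins and satisfies $\Lambda_\theta(t\,\cdot)=t\Lambda_\theta(\cdot)$. The stable tail dependence function is
\[
 \ell(x;\theta)=\Lambda_\theta(\{u:u_s\le x_s\text{ for some }s\in S\}).
\]
This is the Brown--Resnick model of \citet{ksh}; the case $\beta=2$ is the isotropic Smith model.

For two locations $s,s'$, put $a^2=\theta\|s-s'\|^\beta$. The corresponding bivariate margin of $\Lambda_\theta$ is symmetric. It is the image of Lebesgue measure in $u$ and the law of $W$ under
\begin{equation}\label{eq:pair}
 (u,W)\mapsto(u,uW),\qquad \log W\sim\mathcal N(a^2/2,a^2).
\end{equation}
The tail dependence coefficient of the pair is $2\{1-\Phi(a/2)\}$, with $\Phi$ the standard normal distribution function.

\subsection{Many regions with unknown margins}

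Fix $\alpha>0$, $A>0$ and $\gamma>2\alpha$. We observe $m$ independent samples, one per region. Each consists of $n$ independent and identically distributed random vectors indexed by $S$. We assume the following.
\begin{itemize}
\item[(A1)] There is a $\theta\in\Theta$ such that, in every region, the observations $X$ have continuous margins $F_s$ and
\[
 \bigl|\Pr[1-F_s(X_s)\le x_s\text{ for some }s\in S]-\ell(x;\theta)\bigr|
 \le A\|x\|_\infty^{1+\alpha},\qquad x\in[0,1/q]^S.
\]
\item[(A2)] We have $n^{2\alpha}\le m\le n^\gamma$ and $D^\beta\le\lambda$, where $\lambda=1+\log(m/n^{2\alpha})$.
\end{itemize}
Condition (A1) is condition (C3) of \citet{ekks}, imposed on each region with an explicit constant and range. Define
\[
 \risk=\inf_{\widetilde\theta}\sup\E|\widetilde\theta-\theta|,\qquad L=D^{\beta/3}\lambda^{2/3}.
\]
The infimum is over all estimators, and the supremum is over all $\theta$ and all distributions satisfying (A1). Under (A2), we have $D^\beta\le L\le\lambda$. Throughout, constants are positive and depend only on $\alpha,\beta,\gamma,A$ and $\Theta$. The constants $c$ and $C$ may change from line to line.

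\section{M-estimator}\label{sec:est}

\subsection{Estimation}

We use the locations $(0,0)$ and $(j,0)$ only, and we write $v=j^\beta$, so that $a^2=\theta v$. The other tuning parameters are positive integers $K,N,k$ and a real number $H>0$.

In a given region, let $(U_i,V_i)$ be the values of $1-F_s(X_s)$ at the two locations at time $i$. Small values are the extreme ones. We will only compare values belonging to the same location, so that everything below is a function of the ranks.

Form disjoint blocks of $b=\lfloor n/(K+5)\rfloor$ time points, numbered $0,\ldots,K+4$. For $i$ in block $l\in\{1,\ldots,K+1\}$, put
\[
 (x_i,y_i)=\begin{cases}(U_i,V_i)&\text{if $l$ is odd},\\ (V_i,U_i)&\text{if $l$ is even}.\end{cases}
\]
Blocks $K+2$ and $K+3$ are oriented in the same way as block $K+1$. Block $0$ provides a starting threshold: for $z\in[0,H]$, let $t_0=t_0(z)$ be the smallest of its first $\lceil be^{-z}\rceil$ values $U_i$. Block $K+4$ provides caps $u_0,\ldots,u_K$: we let $u_l$ be its $k$-th smallest $U_i$ if $l$ is even, and its $k$-th smallest $V_i$ if $l$ is odd.

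A \emph{chain} is a tuple $(i_1,\ldots,i_{K+3})$, with $i_l$ in block $l$, such that
\[
 x_{i_1}\le t_0\le u_0,\qquad
 x_{i_{l+1}}\le y_{i_l}\le u_l\quad(1\le l\le K),\qquad
 \max(x_{i_{K+2}},x_{i_{K+3}})\le x_{i_{K+1}}.
\]
Let $T(z)$ be the number of chains. Let $T^+(z)$ be the number of chains whose last two observations are concordant, that is, ordered in the same way at both locations.

Under \eqref{eq:pair}, two independent points whose first coordinates lie below a common threshold are concordant with probability
\begin{equation}\label{eq:p}
 p(a^2)=\int_0^\infty\Phi\bigl(s/\sqrt{2a^2}\bigr)e^{-s}\,\diff s,
\end{equation}
since the absolute log-ratio of the first coordinates is standard exponential. Hence $T^+(z)-p(\theta v)T(z)$ is an approximately unbiased estimating function. We extrapolate it to $z=-H$, which corresponds to a fictitious starting block of length $be^H$. With nodes $z_i=iH/N$, $i=1,\ldots,N$, put
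\[
 w_i=\prod_{l\ne i}\frac{-H-z_l}{z_i-z_l},\qquad
 Q=\sum_{i=1}^Nw_ie^{-(K+3)z_i}T(z_i),
\]
and define $Q^+$ from $T^+$ in the same way. Let $\overline Q$ and $\overline Q{}^+$ be their averages over the regions. The estimator is
\[
 \widehat\theta=\argmin_{\theta\in\Theta}\bigl\{\overline Q{}^+-p(\theta v)\overline Q\bigr\}^2,
\]
where we take the smallest minimizer if there are several.

\subsection{Risk bound and choice of the tuning parameters}

Given $\eps>0$, let $j$ be the largest integer in $\{1,\ldots,D\}$ with $j^\beta\le\eps\lambda$, and let $K=\lfloor(\eps\lambda/v)^{1/3}\rfloor$. If $\eps\lambda<1$, take $j=K=1$. Put
\begin{equation}\label{eq:tuning}
 H=C_1K^2v,\qquad N=\lceil C_2K^3v\rceil,\qquad k=\lceil\exp(C_3K^2v)\rceil.
\end{equation}

\begin{thm}[Upper bound]\label{thm:upper}
There exist constants $\eps,C_1,C_2,C_3,n_0,c,C$ with the following property. If (A1) and (A2) hold, $n\ge n_0$ and $(j,0)\in S$, then
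\[
 \E|\widehat\theta-\theta|\le Cn^{-\alpha}e^{-cL}.
\]
\end{thm}

The exponent $2/3$ can be read off from \eqref{eq:tuning}. A chain with $K$ transfers smooths the logarithm of the threshold with a variance of order $Kv$. Counting all chains also shifts it away from the tail, by an amount of order $K^2v$. Extrapolation over a multiple of that distance requires a degree of order $(K^2v)^2/(Kv)=K^3v$. The bias is thereby reduced by a factor $\exp(K^2v)$, while the variance grows by at most $\exp(CK^3v)$.

\section{Efficiency comparisons}\label{sec:eff}

\subsection{Arbitrary estimators}

Using all locations jointly, or using more of the data than their ranks, can improve only the constants in Theorem~\ref{thm:upper}.

\begin{thm}[Lower bound]\label{thm:lower}
If (A2) holds, then
\[
 \risk\ge cn^{-\alpha}e^{-CL}.
\]
If moreover $m\le n^{4\alpha}$, the bound remains valid when all regions are required to have the same copula.
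\end{thm}

\begin{cor}[Minimax rate]\label{cor:rate}
If (A2) holds, $n\ge n_0$ and $S$ contains $(0,0),\ldots,(D,0)$, then \eqref{eq:main} holds.
\end{cor}

\subsection{Neighbouring and distant pairs}

The effect of $D$ in \eqref{eq:main} does not come from the larger number of locations in a larger region. It is already present when every region has just two.

\begin{cor}\label{cor:pairs}
Let $m=\lfloor n^\gamma\rfloor$ and $S=\{(0,0),(D,0)\}$. For all sufficiently large $n$, the following hold.
\begin{itemize}
\item[(i)] If $D=1$, then
$n^{-\alpha}\exp\{-C(\log n)^{2/3}\}\le\risk\le n^{-\alpha}\exp\{-c(\log n)^{2/3}\}$.
\item[(ii)] If $D=\lfloor(\eps\lambda)^{1/\beta}\rfloor$, then $\risk\le n^{-\alpha-c}$, although the tail dependence coefficient of the pair is at most $n^{-c}$.
\end{itemize}
\end{cor}

This does not contradict the simulations of \citet{ekks}, which concern a different estimator and far fewer locations. It shows that their preference for neighbouring pairs does not extend to the regime in which the length of the record limits the threshold. A distant pair has few joint exceedances, but it links very different levels of the two marginal tails.

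\appendix
\section{Proofs}\label{sec:proofs}

\subsection{The upper bound}

Fix a region and write $p=p(a^2)$. Let $G$ be the distribution function of $(U,V)$, and let $G_0(x,y)$ be the mass of $[0,x]\times[0,y]$ under \eqref{eq:pair}. With $A_0=\max(A,q^\alpha)$, we have
\begin{equation}\label{eq:G}
 |G(x,y)-G_0(x,y)|\le A_0(x\vee y)^{1+\alpha},\qquad x,y\ge0.
\end{equation}
For $x\vee y\le1/q$, this follows from (A1). Otherwise it holds because both functions lie between $0$ and $x\wedge y$. The roles of $U$ and $V$ may be interchanged here and in the next lemma.

\begin{lem}\label{lem:conc}
For $t\in(0,1]$, let $p+\Delta(t)$ be the probability that two independent draws from the law of $(U,V)$ given $U\le t$ are concordant. Then $|\Delta(t)|\le A_0e^{Cv}t^\alpha$.
\end{lem}

\begin{proof}
We may assume that $\delta:=A_0t^\alpha\le1$. On $[0,1]\times[0,\infty)$, both $G_t(x,y)=G(tx,ty)/t$ and $G_0$ are distribution functions with a uniform first margin. They differ by at most $\delta(1\vee y)^{1+\alpha}$, and their survival functions $\overline G_t$ and $\overline G_0$ differ by at most twice that amount.

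Put $\mu=\E(1\vee W)^{1+\alpha}\le e^{Cv}$ and $g(y)=\min\{(1\vee y)^{1+\alpha},\delta^{-1/2}\}$. Define $y_*$ by $y_*^{1+\alpha}=\delta^{-1/2}$. On $[0,y_*]$, the second margins of $G_t$ and $G_0$ differ by at most $\delta^{1/2}$. Integration by parts therefore gives $\int g\,\diff G_t\le\mu+1$. For $y\ge y_*$, both survival functions are at most $(\mu+1)\delta^{1/2}$, by Markov's inequality at $y_*$. Thus $|\overline G_t-\overline G_0|\le2\mu\delta g$ everywhere, and
\begin{align*}
 \tfrac12|\Delta(t)|&=\Bigl|\int G_t\,\diff G_t-\int G_0\,\diff G_0\Bigr|\\
 &=\Bigl|\int(\overline G_t-\overline G_0)\,\diff G_t+\int(G_t-G_0)\,\diff G_0\Bigr|\le5\mu^2\delta.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Until the last step, $C$ does not depend on $C_1,C_2,C_3$ or $\eps$. We write $B$ for quantities of the form $\exp(C'K^3v)$, where $C'$ may depend on $C_1,C_2,C_3$ but not on $\eps$. We take $C_3\ge1$, so that $k\ge2K$, and we assume for now that $k\le b$. Put $\alpha'=\min(\alpha,1)$. The weights satisfy $\sum_iw_i=1$ and
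\begin{equation}\label{eq:w}
 \sum_i|w_i|\le\sum_i\frac{(2N)^{N-1}}{(i-1)!\,(N-i)!}\le(4e)^N.
\end{equation}

\emph{Step 1: variance.} Each cap has a $\mathrm{Beta}(k,b+1-k)$ distribution. For positive integers $r$, it follows that
\begin{equation}\label{eq:caps}
 \E(bu_l)^r\le(k+r)^r,\qquad\E(bu_l)^{-K}\le(2/k)^K.
\end{equation}
Let $u=\max(u_0,u_1)$. Every member of a chain has $x_i\le u$. Given the caps, $T(z)$ is thus bounded by a product of $K+3$ independent $\mathrm{Bin}(b,u)$ variables, whence $\E T(z)^2\le\E(1+bu)^{2K+6}\le B$. By \eqref{eq:w}, the second moments of $Q$ and $Q^+$ are at most $B$.

\emph{Step 2: passing to the tail model.} We compute the means of $T^+(z)-pT(z)$ and $T(z)$ together. In the first case, let $\Delta_*$ be the function in Lemma~\ref{lem:conc} for the orientation of block $K+1$, extended by zero to $t>1$. In the second case, let $\Delta_*\equiv1$. Put
\[
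 f(t)=\int_0^ts^2\Delta_*(s)\,\diff s,\qquad
 (\mathcal G_lg)(t)=\E[g(y_i)\one\{x_i\le t,\,y_i\le u_l\}\mid u_l],
\]
with $i$ in block $l$. The blocks are independent, so the mean in question equals
\begin{equation}\label{eq:mean}
 b^{K+3}\,\E\bigl[\one\{t_0\le u_0\}(\mathcal G_1\cdots\mathcal G_Kf)(t_0)\bigr].
\end{equation}
Let $\mathcal G_l^0$ be the operator obtained on replacing the law of $(x_i,y_i)$ by the measure \eqref{eq:pair}.

Consider functions on $[0,u]$ that vanish at zero. Since the margins are uniform, both $\mathcal G_lg$ and $\mathcal G_l^0g$ have Lipschitz constant at most $\sup|g|$. Each operator therefore multiplies the supremum norm, and also the Lipschitz constant, by at most $u$. By \eqref{eq:G} and integration by parts,
\[
 \sup|(\mathcal G_l-\mathcal G_l^0)g|\le2A_0u^{2+\alpha}\operatorname{Lip}(g).
\]
Moreover, $\operatorname{Lip}(f)\le u^2\sup_{(0,u]}|\Delta_*|$.

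The density of the minimum of $\nu$ uniform variables is at most $e^t\cdot\nu e^{-\nu t}$, so its total variation distance to the exponential law with rate $\nu$ is at most $1/\nu$. Allowing for rounding, the law of $t_0$ is within $2e^H/b$ of the exponential law with rate $be^{-z}$.

In \eqref{eq:mean}, replace the operators one at a time, and then replace the law of $t_0$ by this exponential law. The total error is at most
\[
 \E\Bigl[(bu)^{K+3}\bigl(2KA_0u^\alpha+4e^H/b\bigr)\sup_{(0,u]}|\Delta_*|\Bigr].
\]
By Lemma~\ref{lem:conc} and \eqref{eq:caps}, this is bounded by
\begin{equation}\label{eq:err}
 A_0^2Bn^{-\alpha-\alpha'}\quad\text{in the first case},\qquad
 A_0Bn^{-\alpha'}\quad\text{in the second case}.
\end{equation}

\emph{Step 3: change of measure.} Let $E$ be standard exponential, let $\xi_l$ be standard uniform, and let $W_l$ be as in \eqref{eq:pair}, all independent of one another and of the caps. From now on, put $t_0=e^zE/b$ and $t_l=t_{l-1}\xi_lW_l$. Write $\overline\Delta(t)=3f(t)/t^3$. After the replacements, \eqref{eq:mean} becomes
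\[
 \tfrac13b^{K+3}\,\E\bigl[t_0\cdots t_{K-1}t_K^3\,\overline\Delta(t_K)\one_{\mathcal E}\bigr]
 =\kappa e^{(K+3)z}\,\E^*\bigl[\overline\Delta(t_K)\one_{\mathcal E}\bigr],
\]
where $\mathcal E=\{t_l\le u_l\text{ for }0\le l\le K\}$. Here $\Pr^*$ is the probability measure with density proportional to $E^{K+3}\prod_{l=1}^K(\xi_lW_l)^{K+3-l}$, and
\[
 \kappa=\frac{(K+3)!}{3}\prod_{r=3}^{K+2}\frac{\E W^r}{r+1}=2\prod_{r=3}^{K+2}\E W^r\ge2.
\]
Neither $\Pr^*$ nor $\kappa$ depends on $z$ or on the region. Under $\Pr^*$, the variables remain independent, $E$ has a gamma law with shape $K+4$, and
$\log W_l\sim\mathcal N((K+7/2-l)a^2,a^2)$. As $\xi_l\le1$, we obtain
\begin{equation}\label{eq:mom}
 \E^*(bt_l)^r\le\exp(rz+CrK^2v),\qquad0<r\le\max(K,2\alpha).
\end{equation}
Markov's inequality, \eqref{eq:caps} and \eqref{eq:mom} yield
\begin{equation}\label{eq:pi}
 \Pr^*[\mathcal E^c]\le\pi:=(K+1)(2/k)^K\exp(KH+CK^3v),\qquad z\in[0,H].
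\end{equation}
In the first case, Lemma~\ref{lem:conc} and \eqref{eq:mom} also give
\begin{equation}\label{eq:L2}
 \{\E^*\overline\Delta(t_K)^2\}^{1/2}\le A_0n^{-\alpha}\exp(\alpha z+C_0K^2v),\qquad z\in\mathbb R,
\end{equation}
where $C_0$ does not depend on the tuning constants. Choose $C_1=(C_0+2)/\alpha$. The right-hand side of \eqref{eq:L2} then equals $\zeta e^{\alpha(z+H)}$, with
\[
 \zeta=A_0n^{-\alpha}e^{-2K^2v}.
\]

\emph{Step 4: extrapolation.} In the first case, put $\Psi(z)=\E^*\overline\Delta(t_K)$ for $z\in\mathbb R$. By \eqref{eq:L2}, we have $|\Psi(-H)|\le\zeta$.

Under $\Pr^*$, the variable $\log t_K-z$ is the sum of a centred normal variable with variance $\sigma^2=Ka^2$ and an independent variable. Since $\overline\Delta$ is bounded, we may differentiate $\Psi$ by differentiating the normal density. The $N$-th Hermite polynomial has second moment $N!$ under the standard normal law, so the Cauchy--Schwarz inequality gives
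\[
 |\Psi^{(N)}(z)|\le\sqrt{N!}\,\sigma^{-N}\zeta e^{2\alpha H},\qquad|z|\le H.
\]
By the remainder formula for Lagrange interpolation and $N!\ge(N/e)^N$,
\[
 \Bigl|\sum_iw_i\Psi(z_i)-\Psi(-H)\Bigr|
 \le\frac{(2H/\sigma)^N}{\sqrt{N!}}\,\zeta e^{2\alpha H}
 \le\Bigl(\frac{4eH^2}{\sigma^2N}\Bigr)^{N/2}\zeta e^{2\alpha H}.
\]
Choose $C_2$ such that $N\ge\max(4e^3H^2/\sigma^2,2\alpha H)$ for all $\theta\in\Theta$. The last expression is then at most $\zeta$.

Next, choose $C_3$ such that $(4e)^Ne^{2\alpha H}\pi^{1/2}\le1/4$, which is possible by \eqref{eq:pi}. By \eqref{eq:w} and the Cauchy--Schwarz inequality, reinserting $\one_{\mathcal E}$ changes the weighted sum by at most $\zeta$. In the second case, $\overline\Delta\equiv1$, and the weighted sum is within $1/4$ of one. Together with \eqref{eq:err}, this shows that in every region
\begin{equation}\label{eq:bias}
 |\E(Q^+-pQ)|\le3\kappa\zeta+A_0^2Bn^{-\alpha-\alpha'},\qquad
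 \E Q\ge\tfrac34\kappa-A_0Bn^{-\alpha'}.
\end{equation}

\emph{Step 5: conclusion.} We have $K^3v\le1+\eps\lambda$, $\lambda\le1+\gamma\log n$ and $A_0\le CL^{2\alpha/\beta}$. For sufficiently small $\eps$ and $n\ge n_0$, it follows that $k\le b$ and $\E Q\ge\kappa/2$. By Step~1 and Chebyshev's inequality, $\overline Q\ge\kappa/4$ outside an event of probability at most $B/m$. When $\overline Q\ge\kappa/4$,
\[
 |p(\widehat\theta v)-p|\le|\overline Q{}^+/\overline Q-p|\le(4/\kappa)\,|\overline Q{}^+-p\overline Q|.
\]
Differentiating \eqref{eq:p} shows that $\partial p(\theta v)/\partial\theta\le-c/\sqrt v$ on $\Theta$. Step~1 and \eqref{eq:bias} now give
\[
 \E|\widehat\theta-\theta|\le CA_0n^{-\alpha}e^{-K^2v}+A_0^2Bn^{-\alpha-\alpha'}+Bm^{-1/2}.
\]
Here $n^{-\alpha'}\le Ce^{-\alpha'\lambda/\gamma}$ and $m^{-1/2}=n^{-\alpha}e^{(1-\lambda)/2}$. For small $\eps$, the last two terms are thus at most $CA_0^2n^{-\alpha}e^{-c\lambda}$. Fix such an $\eps$.

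If $\eps\lambda\ge1$, then $v\ge\min(D^\beta,\eps\lambda)/4$ and $K^2v\ge(\eps\lambda)^{2/3}v^{1/3}/4\ge cL$. If $\eps\lambda<1$, then $L$ is bounded and again $K^2v\ge cL$. The theorem follows, since $\lambda\ge L$ and $A_0$ is at most polynomial in $L$.
\end{proof}

\subsection{The lower bound}

The notation of the previous subsection is no longer in force. We first reduce the problem to ranks. Let $d=mq$ be the total number of locations.

\begin{lem}\label{lem:ramsey}
Let $T:\mathbb R^{n\times d}\to[0,1]$ be measurable and let $\delta>0$. There exist random strictly increasing functions $g_1,\ldots,g_d$ on $(0,1)$ and a $[0,1]$-valued function $T^*$ of the columnwise ranks with the following property. For every independent sample $(U_{ij})$ of size $n$ from any $d$-variate copula, drawn independently of the $g_j$,
\[
 |\E T((g_j(U_{ij}))_{i,j})-\E T^*|\le3\delta.
\]
\end{lem}

\begin{proof}
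For an integer matrix $z$, put $\overline T(z)=\E T(z+V)$, where the entries of $V$ are independent and uniform on $(0,1/2)$. Colour each set of $nd$ positive integers by the list of values $\lfloor\overline T(z)/\delta\rfloor$ over its $(nd)!$ arrangements into a matrix, listed by order type. There are finitely many colours. By Ramsey's theorem, there is an infinite set of integers all of whose subsets of size $nd$ have the same colour.

From this set, choose $z_{j,l}$, for $j\le d$ and $l\le M$, increasing in lexicographic order. Define
\[
 g_j(u)=z_{j,l}+V'_{j,l}+\zeta u,\qquad(l-1)/M<u\le l/M,
\]
where $0<\zeta<1/2$ and the $V'_{j,l}$ are independent and uniform on $(0,1/2)$. With probability at least $1-dn^2/M$, no two entries in a column of the sample fall in the same cell. Given such a sample, the law of the transformed matrix is within total variation distance $2nd\zeta$ of that of $z+V$, for a matrix $z$ whose order type is determined by the ranks. Hence $T^*=\delta\lfloor\overline T(z)/\delta\rfloor$ depends on the ranks only. It remains to take $M$ large and $\zeta$ small.
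\end{proof}

The transformed observations have continuous margins and the original copula, so that (A1) is preserved.

We now construct the hypotheses. Put $\Gamma=D^\beta\ge1$ and note that $\log q\le C\Gamma$. Let $\theta_0=\theta_-$ and
\[
 \cA_t=\{u\in(0,\infty)^S:\min_su_s\le t\},\qquad\ell_0=\Lambda_{\theta_0}(\cA_1)\in[1,q].
\]
Let $P$ be the restriction of $\Lambda_{\theta_0}/\ell_0$ to $\cA_1$, and let $U\sim P$. By homogeneity, for $t\le1$,
\begin{equation}\label{eq:self}
 P(\cA_t)=t,\qquad\text{and the law of $U$ given $U\in\cA_t$ is that of $tU$}.
\end{equation}
Summing over pairs of locations and using \eqref{eq:pair}, we find
\[
 \mu_K:=\E(1\vee\|U\|_\infty)^K\le\exp(C\Gamma K^2),\qquad K\ge1.
\]
We use the coordinates $R$ and $Z=\sqrt{\theta_0}\,\epsilon$ from \eqref{eq:Lambda}. On $\{R\le1\}$, the measure $P$ is the product of $\diff R/\ell_0$ and the Gaussian law of $Z$. Every coordinate of $U$ lies between $R/Y$ and $RY$, where
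\[
 Y=\exp\max_s\bigl|Z_s+\theta_0\|s\|^\beta/2\bigr|.
\]
Moments of functions of $Z$ will refer to its Gaussian law. In particular, $\E Y^r\le\exp(C\Gamma r^2)$ for $r\ge1$.

Given $h\in(0,1/n]$ and a large constant $C_4$, put
\begin{equation}\label{eq:delta}
 \delta=h^\alpha e^{-C_4\Gamma},\qquad\theta_1=(1+\delta)\theta_0\in\Theta.
\end{equation}
Let $1+\psi$ be the density of the law of $\sqrt{\theta_1}\,\epsilon$ with respect to that of $Z$. It is a product of at most $q$ independent univariate Gaussian likelihood ratios, each within $C\delta$ of one in $L^4$. This is also true if the covariance matrix is singular. Hence $\E\psi(Z)=0$ and
\begin{equation}\label{eq:eta}
 \eta:=\|\psi(Z)\|_4\le Cq\delta\le c_0n^{-\alpha},
\end{equation}
where $c_0\le1$ can be made arbitrarily small by increasing $C_4$.

Let $\cK$ be the set of measurable functions $\varphi:(0,\infty)\to[0,1]$ that vanish outside $(0,1/n]$. For $i\in\{0,1\}$, let $\cK_i$ consist of those that are equal to $i$ on $(0,h]$. Each $\varphi\in\cK$ defines a probability measure
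\[
 \diff P_\varphi=\{1+\varphi(R)\psi(Z)\}\,\diff P.
\]

\begin{lem}\label{lem:class}
Let $C_4$ be sufficiently large. If $\varphi\in\cK_i$ and $U\sim P_\varphi$, then $X=-U$ satisfies (A1) with parameter $\theta_i$.
\end{lem}

\begin{proof}
The margins are continuous because $P_\varphi\ll P$. For $x\in[0,1/q]^S$, put
\[
 u_s=\ell_0x_s\exp\{-(\theta_i-\theta_0)\|s\|^\beta/2\}\le1,\qquad
 \mathcal B=\bigcup_s\{U_s\le u_s\}\subset\cA_1.
\]
By \eqref{eq:Lambda}, we have $\ell_0^{-1}\int_{\mathcal B}(1+i\psi)\,\diff\Lambda_{\theta_0}=\ell(x;\theta_i)$. Further, $R\le q\|x\|_\infty Y$ on $\mathcal B$, and $|\varphi(R)-i|\le\one\{R>h\}$. Therefore
\[
 |P_\varphi(\mathcal B)-\ell(x;\theta_i)|
 \le h^{-\alpha}\,\E\bigl[|\psi(Z)|(q\|x\|_\infty Y)^{1+\alpha}\bigr]
 \le e^{(C-C_4)\Gamma}\|x\|_\infty^{1+\alpha}.
\]
Taking a single non-zero coordinate gives the same bound for $|P_\varphi(U_s\le u_s)-x_s|$. This is the probability of the symmetric difference of $\{U_s\le u_s\}$ and $\{1-F_s(X_s)\le x_s\}$. The error in (A1) is thus at most $(q+1)e^{(C-C_4)\Gamma}\|x\|_\infty^{1+\alpha}$, which suffices for large $C_4$.
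\end{proof}

The next lemma is the key to the lower bound. When a group of very extreme points is rescaled, the mean of any rank statistic is almost a polynomial in the scale factor. Ties in the ranks are broken by index.

\begin{lem}\label{lem:poly}
Let $T$ be a function of the ranks of $n$ points in $(0,\infty)^S$, with $|T|\le1$. Let $\mathbf x$ be a tuple of points with all coordinates at most $\bar x$. Let $\mathbf y$ be a possibly empty tuple with all coordinates at least $\tau$, where $0<\tau\le1/n$. Let the remaining points $\mathbf U$ be independent with law $P$, and put $g(r)=\E T(r\mathbf x,\mathbf y,\mathbf U)$. For every integer $K\ge0$, there is a polynomial $g_K$ of degree less than $K$ such that
\[
 |g(r)-g_K(r)|\le B_K(r\bar x/\tau)^K,\quad r>0,\qquad\text{where }
 B_K=\prod_{l=1}^K(2e\mu_l)\le e^{C\Gamma K^3}.
\]
Its coefficient of $r^l$ is at most $B_l(\bar x/\tau)^l$ in absolute value.
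\end{lem}

\begin{proof}
We use induction on $K$, simultaneously for all $T$, $\mathbf x$ and $\mathbf y$. For $K=0$, take $g_0=0$. Let $K\ge1$, put $z=r\bar x/\tau$, and suppose first that $z<1$.

Let $T^0$ be the value of $T$ after the points of $\mathbf x$ have been moved below all other points in every coordinate, their mutual order being kept. This is again a rank statistic, and its mean does not depend on $r$. The difference $T-T^0$ vanishes unless some point of $\mathbf U$ lies in $\cA_{r\bar x}$. By inclusion--exclusion and \eqref{eq:self},
\[
 g(r)=\E T^0+\sum_{I\ne\varnothing}(-1)^{|I|+1}(r\bar x)^{|I|}\,
 \E\bigl[(T-T^0)(r\mathbf x,r\bar x\mathbf U_I,\mathbf y,\mathbf U_{I^c})\bigr],
\]
where $I$ ranges over sets of indices of $\mathbf U$ and every point keeps its label.

Given $\mathbf U_I$, the last expectation has the form considered in the lemma. The statistic is bounded by $2$, the rescaled tuple is $(\mathbf x,\bar x\mathbf U_I)$, and its coordinates are at most $\bar x(1\vee\max_{i\in I}\|U_i\|_\infty)$. Apply the induction hypothesis at order $(K-|I|)_+$. The coefficients are measurable in $\mathbf U_I$, being Taylor coefficients at zero, and they are integrable by their stated bounds. There are at most $n^l/l!$ sets $I$ of size $l$, and $nr\bar x\le z$. We thus obtain a polynomial $g_K$ of degree less than $K$ such that
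\[
 |g(r)-g_K(r)|\le\sum_{l\ge1}\frac{z^l}{l!}\,2B_{K-1}\,l\mu_K\,z^{(K-l)_+}\le B_Kz^K,\qquad z<1.
\]

Compare this with the bound of order $K-1$ as $r\downarrow0$. It follows that $g_K-g_{K-1}$ is a multiple of $z^{K-1}$, with a coefficient of absolute value at most $B_{K-1}$. This proves the bound on the coefficients. For $z\ge1$, it also gives $|g-g_K|\le2B_{K-1}z^{K-1}\le B_Kz^K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For a large constant $C_5$, put
\[
 J=\lceil2\gamma/\alpha\rceil,\qquad K=\lceil(\lambda/\Gamma)^{1/3}\rceil,\qquad
 \rho=\exp(-C_5\Gamma K^2),\qquad h=\rho^J/n.
\]
By (A2), we have $\Gamma K^3\ge\lambda$ and $\Gamma K^2\le4L$. By \eqref{eq:delta},
\begin{equation}\label{eq:sep}
 \theta_1-\theta_0\ge cn^{-\alpha}e^{-CL}.
\end{equation}

\emph{Step 1: multilinear expansion.} Let $T$ be a rank statistic of one region with $|T|\le1$. Its mean under $P_\varphi^n$ equals $\sum_{j=0}^nM_j(\varphi,\ldots,\varphi)$, where
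\[
 M_j(\varphi_1,\ldots,\varphi_j)=\frac1{j!}\sum_{i_1,\ldots,i_j\text{ distinct}}
 \E_{P^n}\Bigl[T\prod_{l=1}^j\varphi_l(R_{i_l})\psi(Z_{i_l})\Bigr].
\]
These forms are symmetric and multilinear. Since $P(R\le1/n)\le1/n$, we have $|M_j|\le\eta^j/j!$ on $\cK^j$. The mean is therefore within $\eta^{J+1}$ of $M(\varphi)=\sum_{j\le J}M_j(\varphi,\ldots,\varphi)$.

Let $\omega=\sup_\cK M-\inf_\cK M$. For $1\le j\le J$ and $\varphi_1,\ldots,\varphi_j\in\cK$, the function $z\mapsto M(\sum_lz_l\varphi_l)$ is a polynomial of degree at most $J$ whose oscillation on $[0,1/j]^j$ is at most $\omega$. Its coefficient of $z_1\cdots z_j$ is $j!\,M_j(\varphi_1,\ldots,\varphi_j)$. As $J$ is a constant, equivalence of norms yields
\begin{equation}\label{eq:polar}
 |M_j(\varphi_1,\ldots,\varphi_j)|\le C\omega.
\end{equation}

\emph{Step 2: the far tail has little influence.} Put $h_l=\rho^{J-l}/n$. Divide $(0,1/n]$ into the bands $I_0=(0,h_0]$ and $I_l=(h_{l-1},h_l]$, $1\le l\le J$. Suppose that each of $\varphi_1,\ldots,\varphi_j\in\cK$, where $j\le J$, is supported on a single band, and that at least one of them is supported on $I_0$. Then some band $I_l$ with $l\ge1$ is unused. Number the functions so that $\varphi_1,\ldots,\varphi_i$ are those supported below $I_l$. Define
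\[
 f(r)=M_j\bigl(\varphi_1(\cdot/r),\ldots,\varphi_i(\cdot/r),\varphi_{i+1},\ldots,\varphi_j\bigr),
 \qquad0<r\le\rho^{-1/2}.
\]
The rescaled functions belong to $\cK$, so $|f|\le C\omega$ by \eqref{eq:polar}.

In each term of $M_j$, condition on the $j$ selected points and substitute $R=rR'$ for the first $i$ of them. This produces a factor $r^i$ and a function $g(r)$ as in Lemma~\ref{lem:poly}. We may take $\bar x=h_{l-1}Y_*$ and $\tau=h_l/Y_*$, where $Y_*$ is the product of the $j$ values of $Y$. Then $r\bar x/\tau\le\rho^{1/2}Y_*^2$. The number of terms, multiplied by $r^i$ and by the volume of the radial variables, is at most $n^j(rh_{l-1})^in^{-(j-i)}\le1$. Consequently, there is a polynomial $f_K$ of degree less than $K+J$, with $f_K(0)=0$, such that
\begin{equation}\label{eq:rem}
 |f-f_K|\le B_K\rho^{K/2}\bigl(\E[|\psi(Z)|Y^{2K}]\bigr)^j
 \le\eta\exp\{(C-C_5/2)\Gamma K^3\}\le\eta e^{-2\lambda}
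\end{equation}
on $(0,\rho^{-1/2}]$, provided that $C_5$ is large.

Markov's polynomial inequality states that, on an interval of length $w$, the derivative of a polynomial of degree $\nu$ is bounded by $2\nu^2/w$ times its supremum norm. Since $f_K(0)=0$, it gives
\[
 |f(1)|\le2(K+J)^2\rho^{1/2}(C\omega+\eta e^{-2\lambda})+\eta e^{-2\lambda}.
\]
The factor $(K+J)^2\rho^{1/2}$ tends to zero as $C_5\to\infty$, uniformly in $K$ and $\Gamma$.

Now let $\varphi,\varphi'\in\cK$ agree outside $I_0$, and expand $M(\varphi)$ and $M(\varphi')$ according to the bands. The terms not involving $I_0$ cancel. The remaining terms are bounded in number, and each is of the form $f(1)$. For large $C_5$, we conclude that
\begin{equation}\label{eq:remez}
 |M(\varphi)-M(\varphi')|\le\omega/2+C\eta e^{-2\lambda}.
\end{equation}

\emph{Step 3: two priors.} Any element of $\cK$ can be moved into $\cK_0$ or $\cK_1$ by changing it on $I_0$. By \eqref{eq:remez},
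\[
 \inf_{\cK_1}M-\sup_{\cK_0}M\le\inf_\cK M-\sup_\cK M+\omega+C\eta e^{-2\lambda}=C\eta e^{-2\lambda}.
\]
Hence, for every rank statistic with $|T|\le1$,
\[
 \inf_{\varphi\in\cK_1}\E_{P_\varphi^n}T-\sup_{\varphi\in\cK_0}\E_{P_\varphi^n}T
 \le C\eta(e^{-2\lambda}+\eta^J).
\]
The rank matrix takes finitely many values. By the separating hyperplane theorem, the supremum of the left-hand side over $T$ is the $L^1$ distance between the convex hulls of the two sets of rank distributions. There are thus finitely supported priors on $\cK_0$ and $\cK_1$ under which the rank matrix has densities $p_0$ and $p_1$ satisfying
\begin{equation}\label{eq:L1}
 \|p_1-p_0\|_1\le C\eta(e^{-2\lambda}+\eta^J).
\end{equation}
Densities and norms are taken with respect to the law of the ranks under $P^n$.

\emph{Step 4: Hellinger distance.} Let $\nu$ be the number of sample points with $R\le1/n$, so that $\E16^\nu\le e^{15}$ under $P^n$. Given their indices and radial coordinates, the likelihood ratio $\prod_i\{1+\varphi(R_i)\psi(Z_i)\}$ is within $(1+\eta)^\nu-1\le2^\nu\eta$ of one in $L^4$. Mixing and conditioning on the ranks do not increase this norm. Hence $\zeta=\max(|p_0-1|,|p_1-1|)$ satisfies $\|\zeta\|_4\le C\eta$. Distinguishing the cases $\zeta\le1/2$ and $\zeta>1/2$ shows that
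\begin{equation}\label{eq:hell}
 (\sqrt{p_1}-\sqrt{p_0})^2\le\min\bigl\{2\zeta|p_1-p_0|,\ (p_1-p_0)^2+16\zeta^4\bigr\}.
\end{equation}
By the first bound, the Cauchy--Schwarz inequality and \eqref{eq:L1},
\[
 \|\sqrt{p_1}-\sqrt{p_0}\|_2^2\le C\|p_1-p_0\|_1^{1/2}\|\zeta\|_3^{3/2}
 \le C\eta^2(e^{-\lambda}+\eta^{J/2})\le Cc_0^2/m.
\]
The last inequality uses \eqref{eq:eta}, the definition of $\lambda$ and $\alpha J/2\ge\gamma$.

Under hypothesis $i$, let each region draw its $\varphi$ independently from the prior on $\cK_i$. By Lemma~\ref{lem:class}, every outcome satisfies (A1) with parameter $\theta_i$. The squared Hellinger distance is subadditive over the regions. For small $c_0$, the two laws of all the ranks are therefore within total variation distance $1/4$.

Given any estimator $\widetilde\theta$, apply Lemma~\ref{lem:ramsey} to the test $\one\{\widetilde\theta>(\theta_0+\theta_1)/2\}$. With the random margins of that lemma, the two error probabilities sum to at least $1/2$. Thus $\E|\widetilde\theta-\theta|\ge(\theta_1-\theta_0)/8$ for some distribution satisfying (A1). The first assertion follows from \eqref{eq:sep}.

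\emph{Step 5: a common copula.} Let $m\le n^{4\alpha}$ and take $h=2^{-K}\rho/n$ instead; then \eqref{eq:sep} still holds. Let $\chi$ be the product of the first $K$ Rademacher functions on $(0,\rho/n]$, that is, the Prouhet--Thue--Morse sign pattern. It equals one on $(0,h]$ and is orthogonal to all polynomials of degree less than $K$. Under hypothesis $i$, use the same function $\varphi_i\in\cK_i$ in every region, where $\varphi_1=\one\{\chi=1\}$ and $\varphi_0=\one\{\chi=-1\}$.

Write $p_i=1+l_i+e_i$, where $l_i$ is the conditional expectation of $\sum_r\varphi_i(R_r)\psi(Z_r)$ given the ranks. As in Step~4, we have $\|l_i\|_4\le C\eta$ and $\|e_i\|_4\le C\eta^2$. Lemma~\ref{lem:poly}, applied to a single point with $\tau=1/n$, gives
\[
 |M_1(\chi)|\le B_K\rho^K\,\E[|\psi(Z)|Y^K]\le\eta e^{-2\lambda}
\]
for every $T$. In other words, $\|l_1-l_0\|_1\le\eta e^{-2\lambda}$. It follows that
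\[
 \|l_1-l_0\|_2^2\le\|l_1-l_0\|_1^{1/2}\|l_1-l_0\|_3^{3/2}\le C\eta^2e^{-\lambda}.
\]
By the second bound in \eqref{eq:hell}, the squared Hellinger distance per region is at most $C(\eta^2e^{-\lambda}+\eta^4)\le Cc_0^2/m$. The proof is completed as in Step~4.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:rate} and~\ref{cor:pairs}]
Corollary~\ref{cor:rate} combines the two theorems. In Corollary~\ref{cor:pairs}, we have $\lambda\sim(\gamma-2\alpha)\log n$, and we may assume that $\eps\le1$. For large $n$, condition (A2) holds and $j=D$ in both cases. The quantity $L$ is of order $(\log n)^{2/3}$ in case (i) and of order $\log n$ in case (ii). Finally, $2\{1-\Phi(a/2)\}\le e^{-a^2/8}$, and $a^2\ge c\log n$ in case (ii).
\end{proof}

\renewcommand\refname{REFERENCES}
\end{document}
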